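# Cutting Plane Method and Lower Bounds for Solving Monotone Equations on a Given Convex Set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\mathcal F$ be a Lipschitz monotone map on $\mathbb R^n$ with a zero in a known compact convex set $\mathcal C$. We ask how many evaluations of $\mathcal F$ are needed to find a point of $\mathcal C$ with residual at most $\varepsilon$. We introduce a covering parameter $D$ of the caps of $\mathcal C$. Up to logarithmic factors, $D$ evaluations suffice on every $\mathcal C$, and every deterministic method needs $\sqrt D$. The lower bound improves to $D$ for polytopes with polynomially many vertices, and for sets defined by bounds and a fixed number of separable convex inequalities. For the latter sets we obtain an explicit formula. In suitably large dimension, and up to logarithmic factors, it gives $\varepsilon^{-1}$ for the Euclidean ball and the simplex, $\varepsilon^{-p}$ for the $\ell_p$ ball with $1<p<2$, and $\varepsilon^{-2}$ for the nonnegative part of the Euclidean ball. All bounds count evaluations only.

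**Keywords:** Derivative-free method; Evaluation complexity; Monotone equations; Convex constraints

**MSC:** 90C56; 90C60; 47H05; 52A23

## 1. Introduction

This paper concerns the constrained system of nonlinear equations (SNE)

$$\mathcal F(x)=0,\qquad x\in\mathcal C. \tag{1}$$

Here $\mathcal F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz, and $\mathcal C$ is a compact convex set of diameter $R$ that contains a solution. An unbounded constraint set can be intersected with a ball known to contain a solution. The task is to find $x\in\mathcal C$ with $\|\mathcal F(x)\|\le\varepsilon$ from values of $\mathcal F$.

Most derivative-free methods for (1) use the hyperplane projection step of Solodov and Svaiter [18], which Wang, Wang and Xu [22] adapted to constraints. The standard analysis of such steps gives $O((LR/\varepsilon)^2)$ evaluations; compare [13]. Later work has concentrated on the search direction. Kumam, Vigo-Aguiar and Kumam [7] use a modified Dai–Yuan direction and test it on the orthant and on a simplex. A recent contribution of the same kind is [4]. In these analyses the shape of $\mathcal C$ plays no role.

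Without constraints, anchored methods need only $O(LR/\varepsilon)$ evaluations when a zero lies within distance $R$ of the starting point, and this is optimal [2, 16, 23]. That theory extends to variational inequalities and to higher-order oracles [2, 5], but these extensions do not solve (1). For instance, if $\mathcal F$ is the rotation of the plane by a right angle and $\mathcal C$ is a segment through the origin, then every point of $\mathcal C$ solves the variational inequality. Only the origin solves (1).

Recently, Loginov et al. [9] showed that the shape of the domain can change the rate for monotone variational inequalities: on the $\ell_1$ ball, the optimal weak gap after $k$ evaluations is of order $k^{-2}$, up to logarithms. To our knowledge, the dependence of the complexity of (1) on its constraint set has not been determined.

In this paper we relate that complexity to the caps of $\mathcal C$. Put $\delta=\varepsilon/L$, and let $D$ be the least positive integer such that every cap of depth $h\ge\delta$ is covered by at most $e^D$ balls of radius $\sqrt{Dh\delta}$. Up to logarithmic factors we prove the following.

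- On every $\mathcal C$, $D$ evaluations suffice, and deterministic methods need $\sqrt D$ (Theorems 2.5 and 3.3).
- On a polytope with polynomially many vertices, deterministic methods need $D$ (Theorem 3.3).
- If $\mathcal C$ is defined by bounds and a fixed number of separable convex inequalities, the deterministic complexity is $1+E$ (Theorem 3.4), where

$$E=\max_{x,x'\in\mathcal C}\ \sum_{i=1}^n\min\left\{1,\ \frac{(x_i-x_i')^2}{\delta\left(\delta+\operatorname{dist}\left(\frac{x+x'}2,\partial\mathcal C\right)\right)}\right\}. \tag{2}$$

The last class contains the simplex of [7] and the orthant truncated by a ball. Formula (2) says that, within this class, (1) is hard exactly when some chord of $\mathcal C$ changes many coordinates while staying close to the boundary.

Our algorithm combines the level method [8], the hyperplane of Solodov and Tseng [19] and the method of centers of gravity [15]. The main new step is to regularize by the signed distance to $\partial\mathcal C$, which bounds the covering numbers of the level sets by those of the caps. The algorithm stores past values and uses exact centroids, so we make no claim about its arithmetic cost.

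Section 2 contains the algorithm and its analysis. Section 3 proves the lower bounds, and Section 4 evaluates (2) on standard sets.

## 2. Algorithm and Convergence Result

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball and $P_K$ for the projection onto a closed convex set $K$. The notation $a\lesssim b$ means that $a\le cb$ with an absolute constant $c$. For a nonempty compact convex set $K$ and a unit vector $u$, put

$$s_K(u)=\max_{x\in K}\langle u,x\rangle,\qquad K(u,h)=\{x\in K:\langle u,x\rangle\ge s_K(u)-h\},$$

$$\rho_K(x)=\min_{\|u\|=1}\big(s_K(u)-\langle u,x\rangle\big).$$

The set $K(u,h)$ is a *cap of depth $h$*. The function $\rho_K$ is concave and 1-Lipschitz. It equals $\operatorname{dist}(x,\partial K)$ on $K$ and $-\operatorname{dist}(x,K)$ outside $K$. Boundaries are taken in $\mathbb R^n$.

**Assumption 1.**

(A1) There is $x^*\in\mathcal C$ with $\mathcal F(x^*)=0$.

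(A2) $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

(A3) $\|\mathcal F(x)-\mathcal F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

A deterministic method knows $\mathcal C$, $L$ and $\varepsilon$, and evaluates $\mathcal F$ at adaptively chosen points of $\mathbb R^n$. Let $N$ be the least number of evaluations with which such a method finds $x\in\mathcal C$ with $\|\mathcal F(x)\|\le\varepsilon$, for every $\mathcal F$ satisfying Assumption 1.

Dividing $\mathcal F$ by $L$, we take $L=1$ and tolerance $\delta=\varepsilon/L$. If $\delta>R$, every feasible point is acceptable. We therefore assume $0<\delta\le R$ and put

$$\Lambda=1+\log(R/\delta).$$

The parameter $D$ defined in Section 1 satisfies $D\le\lceil R^2/\delta^2\rceil$.

Let $\phi_\sigma$ be the density of the normal distribution with mean zero and covariance $\sigma^2I$. For a nonempty compact set $K$, the Wills functional is

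$$W_\sigma(K)=\int_{\mathbb R^n}\max_{a\in K}\phi_\sigma(z-a)\,dz.$$

It is monotone in $K$, translation invariant and subadditive over unions. For a finite set $Q$, let $\mu_{Q,\sigma}$ be the probability measure with density

$$\max_{a\in\operatorname{conv}Q}\phi_\sigma(z-a)\big/W_\sigma(\operatorname{conv}Q).$$

This density is log-concave, because the squared distance to a convex set is convex. We use two published facts.

- **McMullen–Vitale inequality** [11, 21]. If $K$ is compact and convex and $g$ is a standard Gaussian vector, then $\log W_\sigma(K)\le\sigma^{-1}\mathbb E\max_{a\in K}\langle g,a\rangle$.
- **Grünbaum's inequality** for log-concave probability densities [10]. Every half-space containing the centroid has probability at least $1/e$.

Set

$$\eta=\delta/4,\qquad X=\mathcal C+2\eta B,\qquad \psi=-\eta\rho_{\mathcal C}.$$

Then $\operatorname{diam}X\le2R$, and $\psi$ is convex and $\eta$-Lipschitz. For a finite set $Y\subset X$ of evaluated points and $t>0$, define

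$$f_y(p)=\langle\mathcal F(y),p-y\rangle+\psi(p)-\psi(y),\qquad K_{Y,t}=\Big\{p\in X:\max_{y\in Y}f_y(p)\le-\frac t2\Big\}.$$

**Algorithm 1: Cutting Plane Algorithm for SNE**

**Input.** Choose $y_0\in\mathcal C$ and evaluate $\mathcal F(y_0)$. Set $Y=\{y_0\}$, $t=3R^2$ and $M=\lceil AD\Lambda^2\rceil$, where $A$ is the absolute constant of Theorem 2.5.

**Step 0.** If $t\le\eta^2$, go to Step 4. If $K_{Y,t}=\emptyset$, halve $t$ and repeat Step 0. Otherwise start a *phase*. Put $S=K_{Y,t}$, and choose a maximal set $Q\subset S$ whose mutual distances exceed $16\sqrt{Dt}$. Set $\sigma^2=t/(18\log(4M))$ and $\Omega=\mathbb R^n$.

**Step 1.** Let $x$ be the centroid of $\mu_{Q,\sigma}$ restricted to $\Omega$, and let $x'=P_X(x)$. Compute

$$y=\arg\min_{p\in X}\big\{\langle\mathcal F(x'),p\rangle+\psi(p)+\|p-x'\|^2\big\}. \tag{3}$$

Evaluate $\mathcal F(y)$ and add $y$ to $Y$.

**Step 2.** If $K_{Y,t}=\emptyset$, halve $t$ and go to Step 0.

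**Step 3.** Let $v$ be the unit vector along $x-P_{K_{Y,t}}(x)$. Replace $\Omega$ by $\{z\in\Omega:\langle v,z-x\rangle\le0\}$ and go to Step 1.

**Step 4.** Choose weights $\lambda_y\ge0$ with sum one such that

$$\sum_{y\in Y}\lambda_yf_y(p)\ge-t\quad\text{for all }p\in X. \tag{4}$$

Return $P_{\mathcal C}(\bar y)$, where $\bar y=\sum_y\lambda_yy$.

Weights satisfying (4) exist at every stage. Indeed, $\|\mathcal F(y_0)\|\le R$ gives $f_{y_0}\ge-2R(R+\eta)\ge-3R^2$ on $X$. Since $t$ is halved only when $K_{Y,t}$ is empty, the inequality $\min_X\max_{y\in Y}f_y\ge-t$ is preserved. The minimax theorem then gives (4).

The first lemma shows that Step 3 is well defined and gives a deep cut.

**Lemma 2.1.** *Whenever Step 3 is reached, $x\notin K_{Y,t}$ and $\langle v,x-p\rangle\ge\sqrt t/3$ for all $p\in K_{Y,t}$.*

**Proof.** Put $d=\|x'-y\|$ and $w=\mathcal F(y)-\mathcal F(x')+2(x'-y)$. By (A3), $\|w\|\le3d$ and $\langle w,x'-y\rangle\ge d^2$. The optimality condition for (3) gives $f_y(p)\ge\langle w,p-y\rangle$ on $X$. Hence, for $p\in K_{Y,t}$,

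$$3d\,\|x'-p\|\ge\langle w,x'-p\rangle\ge d^2+t/2.$$

Thus $d>0$ and $\|x-p\|\ge\|x'-p\|\ge\sqrt t/3$. Finally, $\langle v,x-p\rangle\ge\operatorname{dist}(x,K_{Y,t})$ by the characterization of the projection. ∎

The next lemma explains the choice of $\psi$.

**Lemma 2.2.** *In every phase, $\log|Q|\le3D\Lambda$.*

**Proof.** Take weights satisfying (4) at the start of the phase, and put $f=\sum_y\lambda_yf_y$. This function is $\psi$ plus an affine function. If $x_0$ minimizes $f$ on $X$, then $f(x)-f(x_0)\le t/2$ for all $x\in S$.

We have $\psi(x)=\eta\max_{\|u\|=1}(\langle u,x\rangle-s_{\mathcal C}(u))$. The optimality condition at $x_0$ therefore provides unit vectors $u_j$ attaining this maximum at $x_0$, and weights $\theta_j\ge0$ with sum one, such that for $x\in X$

$$f(x)-f(x_0)\ge\psi(x)-\psi(x_0)-\eta\sum_j\theta_j\langle u_j,x-x_0\rangle=\eta\sum_j\theta_jh_j(x),$$

where

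$$h_j(x)=s_X(u_j)-\langle u_j,x\rangle-\rho_X(x)\ge0.$$

Here we used $s_X=s_{\mathcal C}+2\eta$ on unit vectors and $\rho_X=\rho_{\mathcal C}+2\eta$. Consequently $\sum_j\theta_jh_j(x)\le2t/\delta$ on $S$.

Put $h=16t/\delta$, which exceeds $\delta$ because $t>\eta^2$. For each $x\in Q$, the indices with $h_j(x)\le h$ have total weight at least $1/2$. Hence one index $j$ satisfies $h_j(x)\le h$ for at least half of the points $x\in Q$. For these points,

$$x+\rho_X(x)u_j\in X(u_j,h)\subset\mathcal C(u_j,h)+2\eta B. \tag{5}$$

Let $r_0=\sqrt{Dh\delta}=4\sqrt{Dt}>\delta$. The last set in (5) is covered by at most $e^D$ balls of radius $3r_0/2$.

The values $\rho_X(x)$ lie in $[0,R]$, which is covered by at most $2R/\delta$ intervals of length $r_0$. Distinct points of $Q$ are more than $4r_0$ apart. If their values of $\rho_X$ lie in one interval, their images in (5) are more than $3r_0$ apart and cannot share a ball. Therefore $|Q|\le4(R/\delta)e^D\le e^{3D\Lambda}$. ∎

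We must also control the convex hull of $Q$. The following estimate is related to the geometric lemma of Milman and Szarek [12] and to Mourtada's entropy bounds for the Wills functional [14]. Its last step is Maurey's sampling argument.

**Lemma 2.3.** *Let $S$ be a compact convex set of diameter at most $2R$. Suppose that $Q\subset S$, $|Q|\le e^k$ and $S\subset Q+rB$. If $J$ is a positive integer with $2^J\ge4R^2/\sigma^2$, then*

$$\log W_\sigma(\operatorname{conv}Q)\le1+k+2Jr\sqrt k/\sigma.$$

**Proof.** For $a,b\in Q$ choose $\pi(a,b)\in Q$ within distance $r$ of $(a+b)/2\in S$. Let $Z$ be the convex hull of the vectors $(a+b)/2-\pi(a,b)$. There are at most $e^{2k}$ of them, each of norm at most $r$, so $\mathbb E\max_{z\in Z}\langle g,z\rangle\le2r\sqrt k$.

Let $Q_j$ be the set of averages of $2^j$ points of $Q$, with repetitions allowed. The midpoint of two points of $Q+jZ$ lies in $Q+(j+1)Z$. By induction $Q_J\subset Q+JZ$, and the McMullen–Vitale inequality gives

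$$\log W_\sigma(Q_J)\le k+2Jr\sqrt k/\sigma.$$

Fix $z\in\mathbb R^n$ and $a\in\operatorname{conv}Q$. Let $\bar a$ be the average of $2^J$ independent $Q$-valued random vectors with mean $a$. Then

$$\mathbb E\|z-\bar a\|^2\le\|z-a\|^2+4R^2/2^J\le\|z-a\|^2+\sigma^2.$$

So some $\bar a\in Q_J$ satisfies $\phi_\sigma(z-a)\le e^{1/2}\phi_\sigma(z-\bar a)$. Hence $W_\sigma(\operatorname{conv}Q)\le e^{1/2}W_\sigma(Q_J)$. ∎

**Lemma 2.4.** *The point returned in Step 4 has residual at most $\delta$.*

**Proof.** From (4), (A2), the convexity of $\psi$ and $t\le\eta^2$,

$$\langle\mathcal F(p),\bar y-p\rangle+\psi(\bar y)-\psi(p)\le\eta^2\quad\text{for all }p\in X. \tag{6}$$

Take $p=x^*$. Since $\psi(x^*)\le0$, we get $\psi(\bar y)\le\eta^2$, so $\operatorname{dist}(\bar y,\mathcal C)\le\eta$.

If $\mathcal F(\bar y)\ne0$, the point $p=\bar y-\eta\mathcal F(\bar y)/\|\mathcal F(\bar y)\|$ therefore lies in $X$. For this point, (6) and the Lipschitz bounds give $\eta\|\mathcal F(\bar y)\|-2\eta^2\le\eta^2$. Thus $\|\mathcal F(\bar y)\|\le3\eta$, and $\|\mathcal F(P_{\mathcal C}(\bar y))\|\le4\eta=\delta$. ∎

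**Theorem 2.5.** *There is an absolute constant $A$ such that, for every compact convex $\mathcal C$ and under Assumption 1, Algorithm 1 returns a point of $\mathcal C$ with residual at most $\delta$ after $O(D\Lambda^3)$ evaluations. In particular,*

$$N\lesssim D\Lambda^3.$$

*All evaluation points lie within distance $\delta/2$ of $\mathcal C$.*

**Proof.** The number $t$ is halved $O(\Lambda)$ times, and Step 1 uses two evaluations in $X$. By Lemma 2.4, it suffices to show that no phase executes Step 3 as many as $M$ times.

Suppose that a phase does so, with centroids $x_i$ and normals $v_i$, $1\le i\le M$. Write $\mu=\mu_{Q,\sigma}$. By Grünbaum's inequality, the resulting set $\Omega$ satisfies

$$\mu(\Omega)\le(1-1/e)^M\le e^{-M/3}. \tag{7}$$

The level sets decrease during a phase. Let $p\in S$ belong to the last one. Lemma 2.1 shows that $p+\Gamma\subset\Omega$, where

$$\Gamma=\{w:|\langle v_i,w\rangle|\le\sqrt t/3\ \text{ for }1\le i\le M\}.$$

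By the choice of $\sigma$, $\int_\Gamma\phi_\sigma\ge1-2Me^{-t/(18\sigma^2)}=1/2$.

Since $Q$ is maximal, some $a\in Q$ satisfies $\|p-a\|\le r:=16\sqrt{Dt}$. Using $\Gamma=-\Gamma$, we obtain

$$W_\sigma(\operatorname{conv}Q)\,\mu(\Omega)\ge\int_\Gamma\phi_\sigma(w+p-a)\,dw
=e^{-\frac{\|p-a\|^2}{2\sigma^2}}\int_\Gamma\phi_\sigma(w)\cosh\frac{\langle w,p-a\rangle}{\sigma^2}\,dw\ge\frac12e^{-\frac{r^2}{2\sigma^2}}.$$

Combine this with (7) and Lemmas 2.2 and 2.3, taking $k=3D\Lambda$ and $J=\lceil\log_2(4R^2/\sigma^2)\rceil$. The result is

$$M/3\le2+k+2Jr\sqrt k/\sigma+r^2/(2\sigma^2). \tag{8}$$

For $A\ge3$, the bounds $D\le2R^2/\delta^2$ and $t>\delta^2/16$ give

$$\log(4M)\lesssim\Lambda\log A,\qquad J\lesssim\Lambda\log A,\qquad r^2/\sigma^2\lesssim D\Lambda\log A.$$

So (8) implies $AD\Lambda^2\lesssim D\Lambda^2(\log A)^{3/2}$. This is false for a sufficiently large absolute constant $A$. ∎

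**Remark 2.6.** Suppose that every cap of depth $h$ has diameter at most $ah^{\alpha}$, where $0\le\alpha\le1/2$. Then $D\le\lceil a^2\delta^{2\alpha-2}\rceil$. Thus, up to logarithms, Theorem 2.5 contains the general bound $\delta^{-2}$ ($\alpha=0$) and the accelerated bound $\delta^{-1}$ for a ball ($\alpha=1/2$), independently of $n$.

## 3. Lower Bounds

A *tree of depth $d$ and margin $\sigma$* in a set $S$ consists of a point $p_s\in S$ for each $s\in\{-1,1\}^d$, called a leaf, together with a unit vector $v$ and a number $b$ for each shorter sign string, such that

$$s_i\big(\langle v_{s_1\dots s_{i-1}},p_s\rangle-b_{s_1\dots s_{i-1}}\big)\ge\sigma\qquad(1\le i\le d). \tag{9}$$

This is sequential fat shattering [17]. Its non-sequential form was used for lower bounds in convex minimization by Srebro and Sridharan [20].

If $S\subset RB$, summing (9) over $i$ and averaging over $s$ gives $d\sigma\le R\sqrt d$. Hence $d\le R^2/\sigma^2$. Let $T$ be the largest depth of a tree of margin $34\sqrt{h\delta}$ in a cap $\mathcal C(u,h)$, over all $u$ and all $h\ge\delta$.

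The next proof adapts the shift operator and the resisting oracle of [15, 16]. Unlike in those constructions, we cannot rotate the hard instance freely, because its zero must lie in the given set.

**Lemma 3.1.** *For every compact convex $\mathcal C$, we have $N\ge\lfloor T/(13\Lambda)\rfloor$. In particular,*

$$T+1\le14\Lambda(N+1). \tag{10}$$

**Proof.** Translate so that $0\in\mathcal C$. Fix a tree of depth $T$ and margin $\sigma=34\sqrt{h\delta}$ in $\mathcal C(u,h)$, with $h\ge\delta$. We may assume $k:=\lfloor T/(13\Lambda)\rfloor\ge1$.

Suppose that a method always succeeds with at most $k-1$ evaluations. Counting its output as a query, and repeating a query if necessary, we obtain $k$ queries $y_1,\dots,y_k$. Put $\beta=\sigma/2$ and $\tau=\sigma/(4\sqrt T)$.

*Two operations on leaves.* We maintain a set $\mathcal L$ of leaves, initially all of them.

To *pin* a unit vector $w$, cover $[-R,R]$ by $\lceil2R/\tau\rceil$ intervals of length $\tau$. Keep the leaves $p$ for which $\langle w,p\rangle$ lies in the most popular interval. Since $T\le R^2/\sigma^2$ and $\sigma\ge34\delta$, this retains at least the fraction $(\delta/R)^2$ of $\mathcal L$.

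If $|\mathcal L|\ge2$, we can also *split* $\mathcal L$. Descend the tree, always taking a child with the most leaves of $\mathcal L$. The $T$ children left behind contain $|\mathcal L|-1$ such leaves in total. So at some node both children contain at least $|\mathcal L|/(2T)\ge(\delta/R)^2|\mathcal L|$ of them. Call these two sets $\mathcal L_+$ and $\mathcal L_-$.

We shall pin at most $2k+1$ times and split $k$ times. At least $2^Te^{-8k\Lambda}\ge2$ leaves then remain, so every split is possible.

*Construction of the directions.* We also maintain a subspace $V$ with an orthonormal basis of pinned vectors. Initially pin $u$ and put $V=\mathbb Ru$.

On receiving $y_i$, add it to $V$ and pin the new basis vector, if there is one. Now $\dim V\le2k$, so

$$\|P_V(p-p')\|\le\tau\sqrt{2k}\le\sigma\qquad(p,p'\in\mathcal L).$$

Split $\mathcal L$, and let $v$ be the vector at the splitting node. By (9), $\langle P_{V^\perp}v,p-p'\rangle\ge\sigma$ for $p\in\mathcal L_+$ and $p'\in\mathcal L_-$. Hence one of the two unit vectors parallel to $P_{V^\perp}v$, call it $g_i$, satisfies $\langle g_i,p\rangle\ge\beta$ on all of $\mathcal L_+$ or on all of $\mathcal L_-$.

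Keep that set, pin $g_i$ and add $g_i$ to $V$. Define

$$b_i=\frac{\beta\,g_i}{\min_{p\in\mathcal L}\langle g_i,p\rangle},\qquad \ell_i(y)=\langle b_i,y\rangle.$$

The vectors $b_i$ have norm at most one and are orthogonal to each other and to $u$. Moreover,

$$\ell_i(y_j)=0\quad(j\le i),\qquad \beta\le\ell_i(p)\le\beta+\tau\quad(p\in\mathcal L). \tag{11}$$

*The answers.* Put $\ell_0\equiv\beta$ and $\lambda_i=\ell_i-\ell_{i-1}$, and define

$$G(y)=\sum_{i=1}^k\lambda_i(y)b_i,\qquad H(y)=-\omega(y)u,$$

$$\omega(y)=\min\big\{8\delta,\ \max\{0,\ s_{\mathcal C}(u)+8\delta-\langle u,y\rangle\}\big\}.$$

We answer the query $y_j$ with $\mathcal F(y_j)=(G(y_j)+H(y_j))/4$. By (11), this uses only $b_1,\dots,b_j$, which are already known. If $y_j\in\mathcal C$, then $\omega(y_j)=8\delta$ and $\|\mathcal F(y_j)\|\ge2\delta$. It remains to realize these answers by a map satisfying Assumption 1.

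*Consistency.* For real numbers with $z_0=0$,

$$\sum_{i=1}^k(z_i-z_{i-1})z_i=\frac12\sum_{i=1}^k(z_i-z_{i-1})^2+\frac12z_k^2. \tag{12}$$

Taking $z_i=\ell_i(y)-\ell_i(y')$ gives

$$\langle G(y)-G(y'),y-y'\rangle\ge\tfrac12\|G(y)-G(y')\|^2.$$

The same inequality holds for $H$, because $\omega$ is a nonincreasing 1-Lipschitz function of $\langle u,y\rangle$.

Fix a leaf $p$ that remains at the end. Apply (12) with $z_i=\ell_i(y_j)-\beta$, so that $z_k=-\beta$. By (11),

$$\langle G(y_j),y_j-p\rangle\ge\frac12\sum_i\lambda_i(y_j)^2+\frac{\beta^2}2-\tau\sum_i|\lambda_i(y_j)|
\ge\frac14\|G(y_j)\|^2+\frac{\beta^2}2-k\tau^2.$$

Here $\beta^2/2-k\tau^2\ge\sigma^2/16>72h\delta$.

If $\omega(y)>0$, then $\langle u,y\rangle+\omega(y)\le s_{\mathcal C}(u)+8\delta$. Since $p\in\mathcal C(u,h)$, it follows for every $y$ that

$$\langle H(y),y-p\rangle-\|H(y)\|^2\ge-8\delta(h+8\delta)\ge-72h\delta.$$

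The estimate for $G$ shows that $p$ is not a query, so we may set $\mathcal F(p)=0$. The ranges of $G$ and $H$ are orthogonal. The preceding inequalities therefore give

$$\langle\mathcal F(x)-\mathcal F(x'),x-x'\rangle\ge\|\mathcal F(x)-\mathcal F(x')\|^2\qquad\big(x,x'\in\{p,y_1,\dots,y_k\}\big).$$

Equivalently, $I-2\mathcal F$ is nonexpansive on this finite set. By Kirszbraun's theorem [6], it has a nonexpansive extension $U:\mathbb R^n\to\mathbb R^n$. The map $(I-U)/2$ is monotone and 1-Lipschitz, vanishes at $p\in\mathcal C$ and agrees with all the answers. The method fails on it, a contradiction. ∎

We now compare $T$ with $D$.

**Lemma 3.2.** *If a nonempty convex set $S$ contains no tree of depth $d+1$ and margin $\sigma$, then it lies within distance $2(d+1)\sigma$ of an affine subspace of dimension at most $d$.*

**Proof.** Otherwise choose $a_0,\dots,a_{d+1}\in S$ successively, each at distance more than $2(d+1)\sigma$ from the affine hull of its predecessors. Let $v_1,\dots,v_{d+1}$ be the Gram–Schmidt orthonormalization of the vectors $a_j-a_0$. The points

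$$a_0+\frac1{d+1}\sum_{j=1}^{d+1}t_j(a_j-a_0),\qquad t\in\{0,1\}^{d+1},$$

lie in $S$. Their inner product with $v_j$ depends only on $t_j,\dots,t_{d+1}$, and it changes by more than $2\sigma$ when only $t_j$ changes. Testing $t_{d+1},\dots,t_1$ in this order gives the excluded tree. ∎

**Theorem 3.3.** *For every compact convex $\mathcal C$,*

$$\frac{\sqrt D}{\Lambda^{3/2}}\lesssim N+1\lesssim D\Lambda^3.$$

*If $\mathcal C$ is the convex hull of $m$ points, then*

$$\frac{D}{\Lambda(\Lambda+\log m)}\lesssim N+1\lesssim D\Lambda^3.$$

**Proof.** The upper bounds follow from Theorem 2.5. Fix a cap $S=\mathcal C(u,h)$ with $h\ge\delta$, and put $\sigma=34\sqrt{h\delta}$. Lemma 3.2 gives an affine subspace $V$ of dimension at most $T$ with $\|x-P_V(x)\|\le2(T+1)\sigma$ on $S$.

By volume comparison, $P_V(S)$ is covered by at most $(1+2R/\sigma)^T\le e^{2T\Lambda}$ balls of radius $\sigma$. The concentric balls of radius $(2T+3)\sigma$ cover $S$. Hence $D\lesssim(T+1)^2\Lambda$, and (10) gives the first lower bound.

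In the polytope case, $S$ is the convex hull of at most $m^2$ points. So the vectors $x-P_V(x)$, $x\in S$, lie in the convex hull of at most $m^2$ vectors of norm at most $2(T+1)\sigma$. By sampling as in Lemma 2.3, each lies within $2\sigma\sqrt{T+1}$ of an average of $T+1$ of these vectors.

Thus $S$ is covered by at most $e^{2T\Lambda}m^{2(T+1)}$ balls of radius $3\sigma\sqrt{T+1}$. This gives $D\lesssim(T+1)(\Lambda+\log m)$, and (10) completes the proof. ∎

Finally, consider nonempty compact sets of the form

$$\mathcal C=\Big\{x\in I_1\times\dots\times I_n:\ \sum_{i=1}^n\varphi_{ji}(x_i)\le0,\ \ 1\le j\le q\Big\}, \tag{13}$$

where the $I_i$ are closed intervals, the functions $\varphi_{ji}:I_i\to\mathbb R$ are convex, and $q\ge0$. The truncated sum in (2) resembles the risk of the hardest rectangular subproblem in Gaussian estimation [3].

**Theorem 3.4.** *For every nonempty compact set of the form (13), with $E$ given by (2),*

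$$\frac{1+E}{(q+1)\Lambda}\ \lesssim\ N+1\ \lesssim\ (1+E)\,\Lambda^3(\Lambda+\log n).$$

*Algorithm 1 attains the upper bound.*

**Proof.** For the upper bound, fix a cap $\mathcal C(u,h)$ with $h\ge\delta$ and a point $x'$ in it. Put $s=\sqrt{2h\delta}$. For any $x$ in the cap, $\rho_{\mathcal C}((x+x')/2)\le h$. Therefore

$$\sum_i\min\{1,(x_i-x_i')^2/s^2\}\le E.$$

Round each coordinate of $x-x'$ toward zero to a multiple of $s$. The rounded vector has at most $E$ nonzero entries, and the error has norm at most $s\sqrt E$. There are at most $(1+2nR/s)^E$ possible rounded vectors. Thus $D\lesssim(1+E)(\Lambda+\log n)$, and Theorem 2.5 applies.

For the lower bound, let $x,x'$ attain the maximum in (2). Put

$$\bar x=(x+x')/2,\qquad h=\delta+\rho_{\mathcal C}(\bar x),\qquad\sigma=34\sqrt{h\delta}.$$

Choose a unit vector $u$ with $s_{\mathcal C}(u)-\langle u,\bar x\rangle=\rho_{\mathcal C}(\bar x)$.

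Each summand in (2) is at most one. We can therefore form $\lfloor E/4625\rfloor$ disjoint groups of coordinates, each contributing at least $68^2=4624$ to the sum. Let $w_\nu$ agree with $(x-x')/2$ on group $\nu$ and vanish elsewhere. Then $\|w_\nu\|\ge\sigma$.

For $t_\nu\in[-1,1]$, put $z=\bar x+\sum_\nu t_\nu w_\nu$. Each $z_i$ lies between $x_i$ and $x_i'$. Convexity and the feasibility of $x$ and $x'$ give

$$\sum_i\varphi_{ji}(z_i)\le\sum_\nu t_\nu\alpha_{j\nu},\qquad
\alpha_{j\nu}=\frac12\sum_{i\text{ in group }\nu}\big(\varphi_{ji}(x_i)-\varphi_{ji}(x_i')\big).$$

Hence $z\in\mathcal C(u,h)$ whenever

$$\sum_\nu t_\nu\langle u,w_\nu\rangle=0,\qquad\sum_\nu t_\nu\alpha_{j\nu}=0\quad(1\le j\le q). \tag{14}$$

Collect the groups into disjoint bundles of $q+2$. The $q+1$ equations (14) have a solution supported on any given bundle with $\max_\nu|t_\nu|=1$. Let $v_l=\sum_\nu t_\nu w_\nu$ be the resulting vector for bundle $l$.

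The vectors $v_l$ are orthogonal and have norm at least $\sigma$. Every point $\bar x+\sum_l\pm v_l$ lies in $\mathcal C(u,h)$. These points are the leaves of a tree of margin $\sigma$, so

$$T\ge\left\lfloor\frac{E}{4625(q+2)}\right\rfloor.$$

The lower bound now follows from (10). ∎

## 4. Examples

Let $n\ge2$ and $0<\delta\le\min\{1,R\}$. Each set in Table 1 has the form (13) with $q\le1$. The table gives $1+E$ up to constant factors, which may depend on $p$. By Theorem 3.4, it also gives $N+1$ up to powers of $\Lambda$ and $\log n$.

**Table 1.** Deterministic evaluation complexity, with $\delta=\varepsilon/L$

| Constraint set | Order of $1+E$ |
|---|---|
| Box with side lengths $a_i$ | $1+\sum_i\min\{1,a_i^2/\delta^2\}$ |
| Simplex $x\ge0$, $\sum_ix_i\le1$ | $\min\{n,\delta^{-1}\}$ |
| $\mathbb R^n_+\cap B$ | $\min\{n,\delta^{-2}\}$ |
| Euclidean ball $B$ | $\min\{n,\delta^{-1}\}$ |
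| Unit $\ell_p$ ball, $1<p<2$ | $\min\{n,[\delta(\delta+n^{1/2-1/p})]^{-p/2}\}$ |
| Unit $\ell_p$ ball, $2<p<\infty$ | $\min\{n,n^{1-2/p}\delta^{2/p-2}\}$ |

To verify the entries, note that $E\le n$, and write $\bar x=(x+x')/2$ and $w=(x-x')/2$.

**The first three sets.** For the upper estimates, drop the distance term in (2). For the simplex, also use $\min\{1,a^2\}\le|a|$.

For the lower estimate on a box, take opposite vertices of a facet. On the other two sets take $x'=0$, and let $x$ have $k$ entries equal to $\delta$ and the rest zero. Here $k=\min\{n-1,\lfloor\delta^{-1}\rfloor\}$ and $k=\min\{n-1,\lfloor\delta^{-2}\rfloor\}$, respectively. In each case $\bar x$ lies on the boundary.

**The $\ell_p$ ball, $1<p\le2$.** The inradius is $r=n^{1/2-1/p}$, and $\|\bar x\|_p^2+(p-1)\|w\|_p^2\le1$ by [1]. Therefore

$$\delta+\rho_{\mathcal C}(\bar x)\ge\delta+r(1-\|\bar x\|_p)\ge\tfrac{p-1}2\|w\|_p^2(\delta+r).$$

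Put $s^2=\delta(\delta+r)$. Since $\min\{1,a^2\}\le|a|^p$, we get $E=O_p(s^{-p})$. Conversely, take $x=-x'$ with $\min\{n,\lfloor s^{-p}\rfloor\}$ entries equal to $s$ and the rest zero.

**The $\ell_p$ ball, $p>2$.** Clarkson's inequality gives $\|\bar x\|_p^p+\|w\|_p^p\le1$, so $\rho_{\mathcal C}(\bar x)\ge\|w\|_p^p/p$. Together with $\|w\|^2\le n^{1-2/p}\|w\|_p^2$, this yields $E=O_p(n^{1-2/p}\delta^{2/p-2})$. Conversely, take $\bar x=(1-\delta,0,\dots,0)$ and $w=(\delta/n)^{1/p}(0,1,\dots,1)$.

For fixed $1<p<2$ and $n=\lceil\delta^{-2p/(2-p)}\rceil$, the complexity on the $\ell_p$ ball is thus $\delta^{-p}$, up to powers of $\log(1/\delta)$. Every exponent between 1 and 2 occurs. The table also shows that complexity is not monotone under inclusion. The set $\mathbb R^n_+\cap B$ lies between the simplex and the ball, yet for $n=\lceil\delta^{-2}\rceil$ it is quadratically harder than both, up to logarithms.

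## 5. Conclusion

We have bounded the evaluation complexity of Lipschitz monotone equations, from above and from below, through the caps of the compact convex constraint set. For deterministic methods, the bounds agree up to logarithmic factors on polytopes with polynomially many vertices and on sets defined by bounds and a fixed number of separable convex inequalities. A single algorithm attains them.

For an arbitrary convex set, a gap between $\sqrt D$ and $D$ remains. We have not proved lower bounds for randomized methods. We also leave open whether these rates can be attained with the linear storage of conjugate gradient projection methods.
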